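# POOL SIZE AND THE VALUE OF ADAPTIVITY IN NOISY AFFINE PREDICTION

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when adaptive label acquisition on a random query pool improves noisy affine prediction. One of two regions follows a random binary affine rule with $r$ parameters and noise rate $\eta$, and the other has fair labels. Recovering the rule costs about $cr$ labels, where $1/c$ is the channel capacity. For pools of size $r^2$ and budget $\lambda r$, adaptivity was known to give no limiting gain when $c<\lambda<c+1$, and the range $c+1\le\lambda\le2c$ was open. We give one formula for the optimal fixed, two-batch, and adaptive Bayes Brier risks at every linear budget, including both critical windows. It holds for all pool sizes $q$ with $\log q=o(\sqrt r/\log^2r)$. For $c<\lambda<2c$, we then locate the pool size at which adaptivity starts to help: there is a sharp threshold at $\log_2q=2\log_2\!\big(\tfrac1{1-2\eta}\big)\,r/\log_2r$. Below it, verifying a region costs as many labels as recovering its rule, to first order. Above it, two batches attain the risk of a learner who knows the affine region.

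## 1 Introduction

Consider a learner who must find out which of two subpopulations is predictable, and learn its rule, from one supply of labels. Adaptivity is useful if the first task can be finished well before the second. We ask whether an unstructured pool of candidate queries allows this, and how large that pool must be.

Parity checks suggest an answer. With $\delta=1-2\eta$, a check on $h$ labels has mean sign $\delta^h$ in the affine region, so about $\delta^{-2h}$ disjoint checks identify that region. A random pool of $q$ points contains checks of length about $r/\log_2q$. This test fits within a linear budget once $\log_2q$ exceeds about $2\log_2(1/\delta)\,r/\log_2r$. A learner has many other options, however. More than $r$ queries can satisfy exponentially many long checks, and each query can be chosen from the whole pool in response to earlier labels.

Anonymous (2026) introduced the model and ruled out these options below $r$ labels, for pools of size $r^2$. Their main theorem shows that fixed and adaptive acquisition have the same limiting risk for $c<\lambda<c+1$, whereas a pool containing a subcube lets two batches do better. They leave the cost of verification between $r$ and $cr$ labels, and the adaptive risk undetermined at $\lambda=c$ and on $[c+1,2c]$.

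Our Theorem 1 closes these gaps and gives the optimal risk at every linear budget. The advantage of the subcube therefore persists up to and including $\lambda=2c$, where it ends. This interval is longer than the known one by the factor $c$, which is unbounded as $\eta\to1/2$. Theorem 2 shows that the pool size suggested by disjoint checks is the true threshold, including its constant.

For the converse, we remove from the likelihood ratio the contribution of parameters that fit well enough to be decoded. Lemma 1 shows that long checks contribute almost nothing to the remainder, simultaneously for all query sets and outcomes. Lemma 2 controls short checks along adaptive paths. Proposition 1 converts these estimates into a risk bound.

## 2 Related Work

The closest work is Anonymous (2026). Besides the theorem described above, it gives the fixed-design and subcube limits at every budget ratio. Our contribution concerns two-batch and adaptive acquisition on random pools. We reuse three of its ideas: bounding prediction gain by posterior collision probability, bounding weight enumerators through base packing (Edmonds, 1965) and Hölder's inequality, and testing with disjoint checks. We reprove the forms that we need.

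Active property testing (Balcan et al., 2012) obtains lower bounds by controlling likelihoods uniformly over a pool. Without noise, testing linearity on a polynomial pool takes $\Theta(r/\log r)$ labels (Alon et al., 2016), fewer than learning. Corollary 1 shows that fixed positive noise removes this saving, even in the $\sqrt r$ term.

Likelihood truncation is standard in channel resolvability (Han & Verdú, 1993). Soft covering holds uniformly over many coordinate subsets for independent codewords (Cuff, 2015), and there are versions under limited independence (Ruzomberka et al., 2023). For one random linear code, Doron et al. (2026) and Lund (2026) prove two-sided counts in all translates of a set. Doron et al. also treat large families of tests with Fourier decay. The stated failure probabilities for a linear code are at best $2^{-\Theta(r)}$, while a pool of size $r^2$ already offers $2^{\Theta(r\log r)}$ codes. Lemma 1 obtains the required probability after subtracting the short checks.

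Our moment calculation sorts tuples of codewords by their linear relations, in the spirit of Guruswami et al. (2011). The closure in Lemma 2 adapts a device from lower bounds for constraint satisfaction (Benabbas et al., 2012; Kothari et al., 2017). Threshold decoding and its normal approximation are classical (see Polyanskiy et al., 2010).

## 3 Model, Pools, and Likelihoods

### 3.1 Regions and Acquisition Classes

We use the model of Anonymous (2026). Logarithms have base two, and limits are taken as $r\to\infty$.

There are two copies of $\mathbb F_2^d$, each of size $m=2^d$, and $r=d+1$. Indicators with $Z_1+Z_2=1$ mark the affine region. Public evidence $W$ gives $p_j=\mathbb P(Z_j=1\mid W)$, and the law of $(W,Z)$ is fixed. Given $(W,Z)$, the affine region has labels
$$Y_x=\beta+u^\top x+\xi_x,$$
where $\theta=(\beta,u)$ is uniform on $\mathbb F_2^r$ and the errors $\xi_x$ are independent Bernoulli$(\eta)$ bits. The rate $0<\eta<1/2$ is fixed and known. The other region has independent fair labels.

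Each region has a public pool, independent of $(W,Z)$ and the labels. A *random* pool is a uniform $q$-subset of the region, where $q=q_r\le m$ and $q/r\to\infty$. A *structured* pool has $r^2$ points: a fixed subcube of size $\Theta(\log^2r)$ and a uniform sample from its complement.

A policy sees $W$ and both pools, acquires $b$ distinct pool labels, and predicts all $2m$ labels with loss $\frac1{2m}\sum_{j,x}(\hat p_{j,x}-Y_{j,x})^2$. The optimal expected losses are $R^*_{\rm fix}(b)$, $R^*_2(b)$, and $R^*_{\rm ad}(b)$ when the queries are chosen in one batch, in two batches, or one at a time. Computation is unrestricted, and $R^*_{\rm ad}\le R^*_2\le R^*_{\rm fix}$. Superscripts rand and str indicate the pool law. Throughout, $b\le ar$ for an arbitrary fixed integer $a\ge1$.

With $h_2$ denoting binary entropy, put
$$\delta=1-2\eta,\quad C=1-h_2(\eta),\quad c=1/C,\quad g=\delta^2/8,\quad \alpha=\mathbb E\max(p_1,p_2).$$
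Knowing the region and its rule gives limiting risk $1/4-g$.

### 3.2 Dependencies and Information Density

For a set $Q$ of $n$ points in one region, let $A_Q$ have rows $(1,x^\top)$. Its *dependencies* are the elements of $\mathcal D(Q)=\ker A_Q^\top$. Write $|v|$ for Hamming weight and $\chi_v(y)=(-1)^{v^\top y}$. Norms and Fourier coefficients on $\mathbb F_2^n$ use the uniform probability measure.

The noise density and the likelihood ratio of affine to fair labels are
$$w_n(z)=\prod_{i=1}^n\big(1+\delta(-1)^{z_i}\big),\qquad L_Q(y)=2^{-r}\sum_\theta w_n(y+A_Q\theta)=\sum_{v\in\mathcal D(Q)}\delta^{|v|}\chi_v(y).$$
Given the public information and the policy's random seed, each query is determined by earlier labels. Hence $L_Q$ is also the likelihood ratio of an adaptive history.

For a noise vector $\xi$, the information density $S_n=\log w_n(\xi)$ is a sum of $n$ independent bounded terms. Each has mean $C$ and variance $V=\eta(1-\eta)D^2$, where $D=\log\frac{1-\eta}\eta$. With $\Phi$ the standard normal distribution function, define
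$$\psi_r(n)=\Phi\Big(\frac{nC-r}{\sqrt{cVr}}\Big).$$
For every sequence $e_r=o(\sqrt r)$,
$$\sup_{0\le n\le ar}\big|\mathbb P(S_n>r+e_r)-\psi_r(n)\big|\to0.\tag{1}$$
To see this, take any sequence of counts and pass to a subsequence on which $(nC-r)/\sqrt r$ converges in $[-\infty,\infty]$. Apply the central limit theorem if the limit is finite, and Chebyshev's inequality otherwise.

## 4 Pool Size and Optimal Risk

The value of the best public division of the budget is
$$\mathcal G_r(b)=\mathbb E\max_{0\le n\le b}\big\{p_1\psi_r(n)+p_2\psi_r(b-n)\big\}.$$

**Theorem 1** (Optimal risk at every linear budget). *Suppose $\log q=o(\sqrt r/\log^2r)$. For each class $\mathcal A\in\{\mathrm{fix},2,\mathrm{ad}\}$, uniformly over $0\le b\le ar$,*
$$R^{*,\rm rand}_{\mathcal A}(b)=\tfrac14-g\,\mathcal G_r(b)+o(1).\tag{2}$$
*The same expansion holds for $R^{*,\rm str}_{\rm fix}(b)$. At $b=\lfloor\lambda r\rfloor$, these four risks converge to*
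$$\begin{cases}1/4,&0\le\lambda<c,\\ 1/4-g\alpha/2,&\lambda=c,\\ 1/4-g\alpha,&c<\lambda\le2c,\\ 1/4-g,&\lambda>2c.\end{cases}\tag{3}$$

| Budget ratio | Random pool, earlier bounds | Random pool, Theorem 1 | Structured pool |
|---|---|---|---|
| $\lambda<c$ | $0$ | $0$ | $0$ |
| $\lambda=c$ | $[\alpha/2,\,1/2]$ | $\alpha/2$ | $1/2$ |
| $c<\lambda<c+1$ | $\alpha$ | $\alpha$ | $1$ |
| $c+1\le\lambda\le2c$ | $[\alpha,\,1]$ | $\alpha$ | $1$ |
| $\lambda>2c$ | $1$ | $1$ | $1$ |

Table 1: Limiting gain $(1/4-R^*)/g$ of two-batch and adaptive acquisition at $q=r^2$. The earlier bounds and the structured column are from Anonymous (2026, Table 3).

Away from the two critical ratios, much larger pools still give no adaptive gain. Define
$$\gamma_r=\frac{(\log q)(\log r)}r,\qquad\gamma_\star=2\log\frac1\delta.$$

**Theorem 2** (Sharp pool-size threshold). *Let $b=\lfloor\lambda r\rfloor$. For every pool size, $R^{*,\rm rand}_{\rm fix}(b)$ converges to (3).*

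*(a) If $\limsup\gamma_r<\gamma_\star$ and $\lambda\notin\{c,2c\}$, then $R^{*,\rm rand}_2(b)$ and $R^{*,\rm rand}_{\rm ad}(b)$ also converge to (3).*

*(b) If $\liminf\gamma_r>\gamma_\star$ and $\lambda>c$, then both converge to $1/4-g$.*

For every $c<\lambda<2c$, the limiting value of adaptivity thus jumps from $0$ to $g(1-\alpha)$ as $\gamma_r$ crosses $\gamma_\star$. Both theorems are proved in Appendix E from the four statements of the next section.

## 5 Evidence, Recovery, and Bayes Risk

### 5.1 Uniform Control of Long Dependencies

Choose a length cutoff $\ell$ and a margin $\Delta$. A dependency is *short* if its weight is at most $\ell$; this includes the zero vector. With $B\sim\mathrm{Binomial}(\ell,1/2)$, define the truncated density and likelihood
$$f_n(z)=w_n(z)\,\mathbb P\big(\log w_n(z)+DB\le d-\Delta\big),\qquad\widetilde L_Q(y)=2^{-r}\sum_\theta f_{|Q|}(y+A_Q\theta).$$
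Then $0\le f_n\le\min(w_n,2^{d-\Delta})$ and $0\le\widetilde L_Q\le L_Q$. The mass removed satisfies
$$\mathbb P(S_n>d-\Delta)\le1-\widehat f_n(0)\le\mathbb P(S_n>d-\Delta-D\ell).\tag{4}$$
The variable $B$ smooths the cutoff, which makes the Fourier coefficients of large weight small.

Put $N=\sum_{i\le\ell}\binom{ar}i$. We call sequences $(k,\ell,\Delta)$ *admissible* if, for large $r$, $k$ is even, $2\le k\le r/2$, $1\le\ell\le r$, and $0<\Delta\le d$, if
$$r\log q=o(k\ell),\qquad\log N=o(\Delta),$$
and if one of the following holds:

- (i) $k=o(\Delta)$;
- (ii) $k\log r=o(r)$ and $\ell\log r=o(\Delta)$.

The number $k$ is the order of a moment used in the proof.

**Lemma 1** (Uniform truncated evidence). *For admissible parameters, a random pool has the following property with probability $1-o(1)$. For every subset $Q$ with $|Q|\le ar$ and every outcome $y$,*
$$\Big|\widetilde L_Q(y)-\sum_{v\in\mathcal D(Q),\,|v|\le\ell}\widehat f_{|Q|}(v)\chi_v(y)\Big|\le\frac1r.$$

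The proof is in Appendix B. We use two choices of parameters. Under the hypothesis of Theorem 1, take $\omega\to\infty$ so slowly that $\omega^3\log q\,\log^2r=o(\sqrt r)$, and set
$$k=2\Big\lfloor\frac r{\omega\log r}\Big\rfloor,\qquad\ell=\lceil\omega^2\log q\,\log r\rceil,\qquad\Delta=\omega\ell\log r.\tag{5}$$
Under the hypothesis of Theorem 2(a), set
$$k=\ell=2\Big\lfloor\frac r{(\log r)^{1/3}}\Big\rfloor,\qquad\Delta=\frac r{(\log r)^{1/4}}.\tag{6}$$
Since $\log N\le\ell\log(ear/\ell)$, choice (5) is admissible through (ii), and choice (6) through (i).

### 5.2 Short Dependencies along Adaptive Paths

Under (5), the pool typically has no nonzero short dependency. Larger pools have many, and their evidence is
$$\Lambda_Q(y)=\sum_{v\in\mathcal D(Q),\,|v|\le\ell}\delta^{|v|}\chi_v(y).$$
Near the threshold, this sum is large for some sets and outcomes. We show that a policy is unlikely to reach them. Let $\mathbb E_0$ denote expectation when all labels are replaced by independent fair bits.

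**Lemma 2** (Adaptive short evidence). *Suppose $\limsup\gamma_r<\gamma_\star$, and take $\ell$ from (6). On a set of pools of probability $1-o(1)$, the final query set $Q$ of every adaptive procedure reading at most $ar$ labels satisfies*
$$\mathbb E_0(\Lambda_Q-1)^2=o(1),$$
*uniformly over these pools and procedures.*

Appendix C proves this by revealing extra labels whenever several short checks come close to completion. Only $O(r)$ extra labels are needed, and each label increases the second moment by a factor $1+o(1/r)$, up to a negligible additive error.

### 5.3 From Truncated Evidence to Terminal Risk

**Proposition 1** (Risk bound under fair labels). *For either pool law and any $\ell,\Delta$, a policy with final regional query sets $Q_1,Q_2$ has risk at least*
$$\frac14-\frac b{8m}-g\Big[2^{-\Delta}+\mathbb E_0\sum_{j=1}^2p_j\big(1-\widetilde L_{Q_j}\big)\Big].$$

Both regional terms are evaluated under the same law. Suppose $\widetilde L_Q$ is close to $1-\psi_r(|Q|)$ for every set and outcome. An adaptive policy then does no better than a fixed design whose regional counts come from running that policy on coin flips. This comparison needs no stopping rule, so it remains accurate inside the critical windows.

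### 5.4 Verification Followed by Recovery

Call a list of distinct pool points *generic* if it is independent of $(W,Z)$ and the labels, and its law is within total variation $o(1)$ of independent uniform points.

**Lemma 3** (Attaining policies).

*(a) If each pool contains a generic list of $b$ points, then $R^*_{\rm fix}(b)\le1/4-g\,\mathcal G_r(b)+o(1)$.*

*(b) Suppose a first batch of $t\le b$ labels identifies the affine region with probability $1-o(1)$. If each pool contains a generic list of $b-t$ points disjoint from that batch, then $R^*_2(b)\le1/4-g\,\psi_r(b-t)+o(1)$.*

*The errors are uniform in $b\le ar$ when those in the hypotheses are.*

Proposition 1 and Lemma 3 are proved in Appendix D.

## 6 Verification Cost and Critical Budgets

Consider a tester that inspects one random pool and adaptively reads at most $n$ labels. Let $\varepsilon_r(n)$ be the largest achievable total variation between the laws of its pool and history under affine and fair labels.

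**Corollary 1** (Cost of verification). *Under the hypothesis of Theorem 1, $\varepsilon_r(n)=\psi_r(n)+o(1)$ uniformly in $n\le ar$. If $\limsup\gamma_r<\gamma_\star$, then $\varepsilon_r(\lfloor\lambda r\rfloor)$ tends to $0$ for $\lambda<c$ and to $1$ for $\lambda>c$. If $\liminf\gamma_r>\gamma_\star$, then $\varepsilon_r(n)\to1$ for some $n=o(r)$.*

At $q=r^2$, Anonymous (2026, Appendix F.7) defines $a_\star(\eta)$ as the supremum of query ratios with vanishing testing advantage. They define $\lambda_{\rm ad}(\eta)$ as the infimum of ratios above $c$ at which the limiting adaptive risk falls below $1/4-g/2$ under the equal prior. Their bounds are $1\le a_\star\le c$ and $c+a_\star\le\lambda_{\rm ad}\le2c$. Our results give
$$a_\star(\eta)=c,\qquad\lambda_{\rm ad}(\eta)=2c.$$

Theorem 1 also describes the transition at $2c$. For $z>0$, the function $x\mapsto\Phi(x)+\Phi(z-x)$ peaks at $z/2$, and for $z\le0$ its supremum is one. Under the equal prior, therefore,
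$$R^{*,\rm rand}_{\rm ad}\big(\lfloor2cr+s\sqrt r\rfloor\big)\to\frac14-g\max\Big\{\frac12,\ \Phi\Big(\frac{sC}{2\sqrt{cV}}\Big)\Big\}.$$

The exponent $1/2$ in the pool-size hypothesis of Theorem 1 cannot be increased when $\alpha<1$.

**Proposition 2** (Larger pools at the critical budget). *If $\log q/\sqrt r\to\infty$, then $R^{*,\rm rand}_2(\lfloor2cr\rfloor)\to1/4-g$.*

## 7 Discussion and Conclusion

On polynomial random pools, verifying the affine region and recovering its rule have the same label cost through order $\sqrt r$, and adaptivity gives no limiting gain at any linear budget. For $c<\lambda<2c$, a random pool needs $2^{(\gamma_\star+o(1))r/\log r}$ points to match the benefit of one subcube with $\Theta(\log^2r)$ points.

These results are asymptotic, for fixed known noise and unrestricted computation. We do not determine the risk when $\gamma_r\to\gamma_\star$, or at $\lambda=c$ for pools beyond Theorem 1. A factor $\log^2r$ also separates the conditions on $\log q$ in Theorem 1 and Proposition 2.

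# TECHNICAL APPENDICES

Asymptotic inequalities below are asserted for sufficiently large $r$. Constants may depend on $\eta$, $a$, and fixed margins.

Give each random pool an independent uniform order. Any $n$ specified positions then hold independent uniform points conditioned on being distinct, an event of probability at least $1-n^2/m$. For $n=2^{o(r)}$, these points form a generic list, and every event has at most twice its probability under independent sampling. The first $O(r)$ sampled points of a structured pool are also generic, since independent points miss the subcube with probability $1-o(1)$.

## A Information Sets and Weight Enumerators

For a linear code $H\subseteq\mathbb F_2^E$ and $S\subseteq E$, let $H_S$ be the subcode supported in $S$, and let $H|_S$ be the projection onto $S$. An *information set* is a set $I$ for which the projection $H\to\mathbb F_2^I$ is bijective.

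The base-packing theorem (Edmonds, 1965) states that a matroid on $E$ has $\kappa$ disjoint bases if and only if $|T|\ge\kappa(\operatorname{rk}E-\operatorname{rk}(E\setminus T))$ for all $T\subseteq E$. Applied to the columns of a generator matrix, it gives $\kappa$ disjoint information sets whenever $\kappa\dim H_T\le|T|$ for all $T$.

**Lemma 4** (Removing a dense part). *For every code $H\subseteq\mathbb F_2^E$ and integer $\kappa\ge1$, there is $S\subseteq E$ with $|S|\le\kappa\dim H_S$ such that $H'=H|_{E\setminus S}$ has $\kappa$ disjoint information sets. Moreover, for $0\le\tau\le1$,*
$$\sum_{h\in H'}\tau^{|h|}\le(1+\tau^\kappa)^{|E\setminus S|}.$$

*Proof.* Choose $S$ to maximize $\kappa\dim H_S-|S|$. The empty set shows that the maximum is nonnegative. For $T\subseteq E\setminus S$, maximality gives
$$\dim H'_T=\dim H_{S\cup T}-\dim H_S\le|T|/\kappa.$$
So $H'$ has disjoint information sets $I_1,\dots,I_\kappa$. As in Lemma 4 of Anonymous (2026), Hölder's inequality gives
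$$\sum_{h\in H'}\tau^{|h|}\le\prod_{i=1}^\kappa\Big(\sum_{h\in H'}\tau^{\kappa|h_{I_i}|}\Big)^{1/\kappa}=(1+\tau^\kappa)^{\dim H'}.\qquad\square$$

Short dependencies do not form a subspace, so we also need a version for arbitrary families. A collection of vectors *covers* the union of their supports.

**Lemma 5** (Expanding families). *Let $\kappa,\sigma\ge1$ be integers with $\tau:=2^{1/\sigma}\delta^2\le1$. Suppose that, for every $j$, any $j$ linearly independent members of $\mathcal F\subseteq\mathbb F_2^E$ cover at least $(\kappa+\sigma)j$ coordinates. Then*
$$\sum_{u\in\mathcal F}\delta^{2|u|}\le(1+\tau^\kappa)^{|E|}.$$

*Proof.* For $G\subseteq E$ and $x\in\mathbb F_2^{E\setminus G}$, let $\mathcal F_x$ consist of the members equal to $x$ outside $G$. We prove by induction on $|G|$ that
$$\sum_{u\in\mathcal F_x}\delta^{2|u|}\le\tau^{|x|}(1+\tau^\kappa)^{|G|}.$$
The case $G=E$ is the lemma. Let $H$ be the span of the restrictions of $\mathcal F_x$ to $G$, and take $S\subseteq G$ from Lemma 4.

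Suppose $S=G$, which includes the base case $G=\varnothing$. Put $j=\dim H$, so that $|G|\le\kappa j$. Some $j$ members of $\mathcal F_x$ have independent restrictions, and they cover at most $|x|+\kappa j$ coordinates. The hypothesis forces $j\le|x|/\sigma$. The sum is therefore at most $2^j\delta^{2|x|}\le\tau^{|x|}$.

If $S\ne G$, split $\mathcal F_x$ according to the restriction $x'$ to $G\setminus S$. Induction bounds the sum by
$$\tau^{|x|}(1+\tau^\kappa)^{|S|}\sum_{x'\in H|_{G\setminus S}}\tau^{|x'|},$$
and Lemma 4 completes the step. $\square$

## B Uniform Random-Pool Estimate

This appendix proves Lemma 1. Admissibility implies $\log r=o(\ell)$. It also implies $\ell=o(\Delta)$, because $N\ge2^\ell$. Fix $n\le ar$; all estimates are uniform in $n$.

### B.1 Fourier Decay of the Truncation

Since $\log w_n(z)=n\log(1+\delta)-D|z|$, there is a real number $j_0$ such that
$$\widehat f_n(v)=\mathbb E\big[\chi_v(\xi)\mathbf 1\{|\xi|-B\ge j_0\}\big],$$
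where $\xi$ is a noise vector independent of $B$. For each integer $j$, Fourier inversion on the circle gives
$$\big|\mathbb E[\chi_v(\xi)\mathbf 1\{|\xi|-B=j\}]\big|\le\sup_{|\phi|\le\pi}|1-\eta-\eta e^{i\phi}|^{|v|}\,|\cos(\phi/2)|^\ell.$$
Both bases on the right are at most one. Put $\rho=\sqrt{(1-\eta)^2+\eta^2}\in(2^{-1/2},1)$. The first base is at most $\rho$ when $|\phi|\le\pi/2$, and the second is at most $\rho$ otherwise. Summing over the possible values of $j$, with $\nu=\frac12\log(1/\rho)$, we obtain
$$|\widehat f_n(v)|\le(n+\ell+1)\rho^\ell\le2^{-\nu\ell}\qquad(|v|>\ell).$$

Let $F=f_n-\sum_{|v|\le\ell}\widehat f_n(v)\chi_v$. The subtracted sum has modulus at most $N$, because $|\widehat f_n(v)|\le1$. Hence
$$|F|\le w_n+N,\qquad\|F\|_1\le2N,\qquad\|F\|_\infty\le2N2^{d-\Delta}\le2^d,\qquad\max_v|\widehat F(v)|\le2^{-\nu\ell}.\tag{7}$$

### B.2 Reduction to a Moment Bound

For $X\in\mathbb F_2^{n\times d}$, put $G_X(y)=2^{-d}\sum_uF(y+Xu)$. If the rows of $X$ are the points of $Q$, the difference in Lemma 1 equals $\frac12(G_X(y)+G_X(y+\mathbf 1))$. We will show that, for independent uniform $X$ and $y$,
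$$\mathbb E\,G_X(y)^k\le(k+1)^22^{-\nu\ell k/2}.\tag{8}$$

This suffices. Since $k$ is even, $\max_y|G_X(y)|^k\le2^n\mathbb E_yG_X(y)^k$. Markov's inequality and a union bound over pool subsets bound the failure probability in Lemma 1 by
$$2(ar+1)(2q)^{ar}\,r^k(k+1)^22^{-\nu\ell k/2}.$$
This tends to zero because $r\log q$ and $k\log r$ are both $o(k\ell)$.

Expand the $k$th power using independent uniform slopes $u_1,\dots,u_k$. Their relation code is
$$H=\Big\{h\in\mathbb F_2^k:\sum_ih_i(1,u_i)=0\Big\}.$$
A given code of dimension $s$ occurs with probability at most $2^{-ds}$. Given the slopes, the matrix with columns $z_i=y+Xu_i$ has independent rows, each uniform on $H^\perp$. Writing $\mathbb E_H$ for this law,
$$\mathbb E\,G_X(y)^k\le\sum_H\mathcal M(H),\qquad\mathcal M(H)=2^{-d\dim H}\Big|\mathbb E_H\prod_{i=1}^kF(z_i)\Big|.$$

### B.3 Cancellation for Each Relation Code

We claim that every $H$ of dimension $s$ satisfies
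$$\mathcal M(H)\le2^{-\nu\ell k-\Delta s/2}.\tag{9}$$
Apply Lemma 4 with $\kappa=2$. Put $s_0=\dim H_S$, $H'=H|_{S^c}$, and $s_1=\dim H'=s-s_0$.

Condition on the columns in $S$. The remaining part of each row is uniform on a coset of $(H')^\perp$. Fourier expansion gives
$$\Big|\mathbb E_H\Big[\prod_{i\notin S}F(z_i)\,\Big|\,(z_i)_{i\in S}\Big]\Big|\le\sum_{(v_i)}\prod_{i\notin S}|\widehat F(v_i)|,$$
where the sum runs over matrices with columns $(v_i)_{i\notin S}$ whose rows all lie in $H'$.

Each of the two disjoint information sets parametrizes these matrices bijectively. Bound the factors outside both sets by $2^{-\nu\ell}$, and apply Cauchy–Schwarz to the products over the two sets. By Parseval's identity, the sum is at most
$$2^{-\nu\ell(k-|S|-2s_1)}\|F\|_2^{2s_1}\le2^{-\nu\ell(k-2s)}\big(2N\|F\|_\infty\big)^{s_1}.$$
Here we used $|S|\le2s_0$ and $\|F\|_2^2\le\|F\|_1\|F\|_\infty$.

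The restriction of each row to $S$ is uniform on a space of dimension $|S|-s_0\le s_0$. Thus $|S|-s_0$ of the columns in $S$ are independent and uniform, and
$$\mathbb E_H\prod_{i\in S}|F(z_i)|\le\|F\|_1^{|S|-s_0}\|F\|_\infty^{s_0}\le\big(2N\|F\|_\infty\big)^{s_0}.$$
Multiplying the two bounds and using (7),
$$\mathcal M(H)\le2^{-\nu\ell k}\big(4N^22^{2\nu\ell-\Delta}\big)^s.$$
This proves (9), since $\log N+\ell=o(\Delta)$.

There are at most $2^{ks}$ codes of dimension $s$. Under condition (i), summing (9) proves (8).

### B.4 Counting Relation Codes at a Small Margin

Now assume condition (ii). Fix an integer $K$ with $\delta^K\le1/4$, and take the reduced row-echelon basis of $H$. Select basis vectors greedily, requiring the $j$th selected vector to have Hamming distance greater than $Kj$ from the span of its predecessors. Let $t$ be the number selected when no further choice is possible, and let $H_0$ be their span.

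The $j$th selection adds $2^{j-1}$ vectors to the span, each of weight greater than $Kj$. Therefore
$$\sum_{h\in H_0}\delta^{|h|}\le1+\sum_{j\ge1}2^{j-1}4^{-j}\le2.$$
Let $J$ be the complement in $\{1,\dots,k\}$ of the pivots of the $s-t$ unselected basis vectors. Then $H_J=H_0$, so every $J'\subseteq J$ satisfies
$$\mathbb E_H\prod_{i\in J'}w_n(z_i)=\Big(\sum_{h\in H_{J'}}\delta^{|h|}\Big)^n\le2^n.$$
Use $|F|\le2^d$ outside $J$ and $|F|\le w_n+N$ on $J$. Expanding the product gives
$$\mathcal M(H)\le2^{-dt}(1+N)^k2^n.\tag{10}$$

Every unselected basis vector lies within distance $K(t+1)$ of $H_0$. The number of codes with given $(s,t)$ is consequently at most
$$2^{kt}\big(2^t(k+1)^{K(t+1)}\big)^s\le2^{kt}\,r^{(K+1)(t+1)s}.\tag{11}$$

If $t\le\nu\ell/2$, then (11) is at most $2^{\nu\ell k/2+\Delta s/2}$, because $\ell\log r=o(\Delta)$. By (9), these codes contribute at most $2^{-\nu\ell k/2}$.

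If $t>\nu\ell/2$, the logarithm of (11) is $O(kt\log r)=o(rt)$. Also $k\log(1+N)=O(k\ell\log r)=o(rt)$ and $n=o(rt)$. By (10) and $k\le r/2$, these codes contribute at most $2^{-rt/2}\le2^{-\nu\ell k/2}$.

There are at most $(k+1)^2$ pairs $(s,t)$. This proves (8) and Lemma 1. $\square$

## C Adaptive Control of Short Dependencies

This appendix proves Lemma 2 for a pool $\mathcal P$. Choose $\epsilon>0$ with $(1+\epsilon)(1+3\epsilon)\limsup\gamma_r<\gamma_\star$. Set
$$\kappa=\Big\lceil\frac{(1+\epsilon)\log r}{\gamma_\star}\Big\rceil,\qquad\sigma=\lceil\epsilon\kappa\rceil,\qquad n_{\max}=\lceil(2+1/\epsilon)ar\rceil+1.$$
For large $r$, we have $\tau=2^{1/\sigma}\delta^2\le1$ and
$$(\kappa+3\sigma)\log q\le d,\qquad\mu:=\tau^\kappa\le2^{1/\epsilon}r^{-1-\epsilon}.\tag{12}$$

### C.1 Expansion of the Pool

Let $\mathcal V(Q)$ be the span of the short dependencies supported in $Q$. With probability $1-o(1)$,
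$$\dim\mathcal V(Q)\le\frac{|Q|}{\kappa+2\sigma}\qquad\text{for all }Q\subseteq\mathcal P\text{ with }|Q|\le n_{\max}.\tag{13}$$

Indeed, a violation at size $n$ gives $j=\lfloor n/(\kappa+2\sigma)\rfloor+1$ independent short dependencies on $n$ pool positions. There are at most $q^n$ choices of positions. Each dependency has $2^{o(r)}$ choices, since $\ell=o(r)$ and $n=O(r)$. The chosen relations all hold with probability at most $2\cdot2^{-dj}$. By (12), the total is at most
$$2\cdot2^{-j\left(d\sigma/(\kappa+3\sigma)-o(r)\right)}=2^{-\Omega(r)}.$$
Summing over $n$ proves the claim. From now on, fix a pool satisfying (13).

### C.2 Closed Query Sets

An *extension* of $Q$ is a set $E\subseteq\mathcal P\setminus Q$ obtained as follows. Take $j\ge1$ short dependencies whose restrictions to $\mathcal P\setminus Q$ are linearly independent, and let $E$ be the set covered by these restrictions. We require
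$$|E|\le(\kappa+\sigma)j,\qquad|Q\cup E|\le n_{\max}.$$
Adding $E$ raises $\dim\mathcal V$ by at least $j$. Call $Q$ *closed* if it has no extension. By (13), the empty set is closed.

After conditioning on its seed, we may assume that the procedure is deterministic. We simulate it while maintaining a closed set $\bar Q_i$, starting from $\bar Q_0=\varnothing$. At step $i\le ar$, add its $i$th query, if there is one and it is not yet present. Then add extensions by a fixed rule until the set is closed, and read all new labels.

Every set $Q$ reached during step $i$ satisfies $|Q|\le i+(\kappa+\sigma)\dim\mathcal V(Q)$. If $|Q|\le n_{\max}$, then (13) gives
$$|Q|\le i\,\frac{\kappa+2\sigma}\sigma\le n_{\max}-1.$$
There is thus room for the next query, and by induction all sets have size at most $n_{\max}$.

### C.3 Growth of the Second Moment

Condition on the labels read before step $i$. Write $Q=\bar Q_{i-1}$, $Q'=\bar Q_i$, and $E=Q'\setminus Q$. These sets are now determined, and $y_E$ is uniform.

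Let $\mathcal F$ be the set of restrictions to $E$ of the short dependencies supported in $Q'$. Since $Q$ is closed, $\mathcal F$ satisfies the hypothesis of Lemma 5. Hence
$$\sum_{u\in\mathcal F}\delta^{2|u|}\le e^{\mu|E|}.\tag{14}$$

Write $\Lambda_{Q'}=\sum_{u\in\mathcal F}\Gamma_u\chi_u(y_E)$. Here $\Gamma_u$ sums $\delta^{|v|}\chi_{v|_Q}(y_Q)$ over the short dependencies $v$ in $Q'$ with $v|_E=u$. In particular, $\Gamma_0=\Lambda_Q$. Let $\Gamma'_u$ be the same sum over all $v\in\mathcal V(Q')$ with $v|_E=u$. Every additional vector has weight greater than $\ell$, so (13) gives
$$\sum_{u\in\mathcal F}|\Gamma_u-\Gamma'_u|\le\zeta:=2^{n_{\max}/\kappa}\delta^\ell.$$
Since $n_{\max}/\kappa=O(r/\log r)=o(\ell)$, we have $r\zeta\to0$.

Let $\mathcal K\subseteq\mathbb F_2^Q$ be the subcode of $\mathcal V(Q')$ supported in $Q$, and let $z$ be uniform on $\mathcal K^\perp$. For any $v\in\mathcal V(Q')$ with $v|_E=u$, Fourier expansion of $w_{|Q|}$ gives
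$$\Gamma'_u=\delta^{|u|}\,\mathbb E_z\big[w_{|Q|}(y_Q+z)\chi_{v|_Q}(z)\big].$$
The density is nonnegative, so $|\Gamma'_u|\le\delta^{|u|}\Gamma'_0\le\delta^{|u|}(|\Lambda_Q|+\zeta)$. Parseval's identity and (14) now yield
$$\mathbb E_0\big[\Lambda_{Q'}^2\mid\text{past}\big]^{1/2}\le e^{\mu|E|}\big(|\Lambda_Q|+2\zeta\big).$$

The variables $X_i=e^{-\mu|\bar Q_i|}\Lambda_{\bar Q_i}$ therefore satisfy $X_0=1$ and $\|X_i\|_2\le\|X_{i-1}\|_2+2\zeta$. By (12), the final closed set $\bar Q$ has
$$\|\Lambda_{\bar Q}\|_2\le e^{\mu n_{\max}}(1+2ar\zeta)=1+o(1).$$

Finally, unread labels remain fair given any adaptive history. So for the final set $Q$ of any procedure, $\Lambda_Q$ is the conditional expectation of $\Lambda_{\mathcal P}$ given that procedure's history, and it has mean one. The simulated history determines the original one. Jensen's inequality gives $\mathbb E_0\Lambda_Q^2\le\mathbb E_0\Lambda_{\bar Q}^2\le1+o(1)$, which proves Lemma 2. $\square$

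## D Prediction Bounds

### D.1 The Lower Bound

*Proof of Proposition 1.* Reveal $Z$ after acquisition, which cannot increase the Bayes risk. Given $Z_j=1$, the parameter posterior is $\pi_\theta=2^{-r}w_\theta/L_{Q_j}$, where $w_\theta=w_{|Q_j|}(y+A_{Q_j}\theta)$. Define $f_\theta$ in the same way. Let $M_x=\sum_\theta\pi_\theta(-1)^{\beta+u^\top x}$. By Parseval's identity,
$$U_j:=\frac1m\sum_xM_x^2=\sum_u(\pi_{0,u}-\pi_{1,u})^2\le\sum_\theta\pi_\theta^2.$$

An unqueried label has posterior variance $(1-\delta^2M_x^2)/4$ in the affine region and $1/4$ in the other. The risk is therefore at least
$$\frac14-\frac b{8m}-g\sum_j\mathbb E[Z_jU_j].$$
Changing measure gives $\mathbb E[Z_jU_j]=\mathbb E_0[p_jL_{Q_j}U_j]$. Using $f_\theta\le2^{d-\Delta}$ and $\pi_\theta\le1$,
$$L_{Q_j}U_j\le2^{-r}\sum_\theta\pi_\theta w_\theta\le2^{-\Delta}+2^{-r}\sum_\theta(w_\theta-f_\theta)=2^{-\Delta}+L_{Q_j}-\widetilde L_{Q_j}.$$
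The claim follows from $\mathbb E_0[L_{Q_j}\mid W]=1$ and $p_1+p_2=1$. $\square$

### D.2 Threshold Decoding

Take $n$ independent uniform points in a subcube with parameter dimension $r'\le r$, and let $A$ be their augmented matrix in the coordinates of that subcube. Draw the errors, or the fair labels, independently for each row. Define
$$\mathcal L=\{\theta\in\mathbb F_2^{r'}:\log w_n(y+A\theta)>r'+\log r\}.$$

Call a parameter *false* if it is not the true one. Under fair labels, every parameter is false. For a false $\theta$, the residual $y+A\theta$ is uniform unless $\theta$ differs from the truth only in its intercept. In that case $\mathbb Ew_n(y+A\theta)=(1-\delta^2)^n$. The mean is at most one in both cases, so Markov's inequality gives the first part of
$$\mathbb P(\mathcal L\text{ contains a false parameter})\le\frac1r,\qquad\mathbb P(\theta_{\rm true}\in\mathcal L)=\mathbb P(S_n>r'+\log r).\tag{15}$$
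The second part holds under affine labels by the definition of $S_n$. For a generic list, both statements hold up to $o(1)$.

*Proof of Lemma 3.* Use $r'=r$. If a region's list $\mathcal L$ is a singleton, predict $\eta$ or $1-\eta$ throughout that region according to the listed rule. Otherwise predict $1/2$.

The true rule has regional loss $m^{-1}\sum_x(\xi_x-\eta)^2$, which converges in $L^1$ to $1/4-\delta^2/4$. Losses are bounded, and false parameters are listed with probability $o(1)$. The risk is thus $1/4-gP+o(1)$, where $P$ is the probability that the predictor uses the true rule in the affine region.

For (a), choose the maximizing $n$ in $\mathcal G_r(b)$ as a function of $W$. Query the first $n$ and $b-n$ points of the two generic lists. By (1) and (15), $P=\mathcal G_r(b)+o(1)$.

For (b), query the generic list of the selected region and predict $1/2$ in the other region. Decoding from the affine region's list would succeed with probability $\psi_r(b-t)+o(1)$. The policy fails to query that list with probability $o(1)$. Hence $P\ge\psi_r(b-t)-o(1)$. $\square$

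## E Proofs of the Main Results

### E.1 Fixed Designs

Take $\ell=\Delta=\lceil r^{1/4}\rceil$ in Proposition 1. In a fixed design, $Q_j$ does not depend on the labels, so $\widetilde L_{Q_j}$ has conditional mean $\widehat f_{|Q_j|}(0)$ under fair labels. By (1) and (4), this equals $1-\psi_r(|Q_j|)+o(1)$. Together with Lemma 3(a), this proves (2) for fixed acquisition under both pool laws and every pool size.

It remains to evaluate $\mathcal G_r(b)$ at $b=\lfloor\lambda r\rfloor$.

- If $\lambda<c$, then $\psi_r(b)\to0$, and the limit is $0$.
- If $\lambda=c$, the smaller count contributes $o(1)$ and $\psi_r(b)\to1/2$. The limit is $\alpha/2$.
- If $c<\lambda\le2c$, the two arguments of $\Phi$ have nonpositive sum, so $\psi_r(n)+\psi_r(b-n)\le1$. Hence $\mathcal G_r(b)\le\alpha$, and choosing $n\in\{0,b\}$ attains $\alpha$ in the limit.
- If $\lambda>2c$, the choice $n=\lfloor b/2\rfloor$ gives limit $1$.

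This proves (3) for fixed designs. Since $\widetilde L_Q\ge0$, Proposition 1 also shows that every policy satisfies
$$R\ge\tfrac14-g-o(1).\tag{16}$$

### E.2 Adaptive Risk at Every Budget

*Proof of Theorem 1.* Use the parameters (5). A pool contains a nonzero short dependency with probability at most $2(q+1)^\ell2^{-d}$. This tends to zero, since $\ell\log q=o(r)$. Also $\Delta+D\ell=o(\sqrt r)$. Lemma 1, (1), and (4) show that, with probability $1-o(1)$, both pools satisfy
$$\sup_{|Q|\le ar,\ y}\big|1-\widetilde L_Q(y)-\psi_r(|Q|)\big|=o(1).\tag{17}$$
On the complementary event, use $1-\widetilde L_Q\le1$. Every history has $|Q_1|+|Q_2|=b$, so
$$\mathbb E_0\sum_jp_j(1-\widetilde L_{Q_j})\le\mathbb E_0\sum_jp_j\psi_r(|Q_j|)+o(1)\le\mathcal G_r(b)+o(1),$$
uniformly over policies and budgets. Proposition 1 gives the adaptive lower bound in (2). Appendix E.1 and the inclusion of acquisition classes give the remaining claims. $\square$

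### E.3 The Pool-Size Threshold

*Proof of Theorem 2(a).* Use the parameters (6), and fix $0<\lambda'<c$. For $n\le\lambda'r$, Hoeffding's inequality and (4) give
$$|\widehat f_n(v)-\delta^{|v|}|\le\|w_n-f_n\|_1=1-\widehat f_n(0)\le2^{-\Omega(r)}.$$
There are at most $N=2^{o(r)}$ short vectors. On the event in Lemma 1, it follows that $\widetilde L_Q=\Lambda_Q+o(1)$ uniformly over $|Q|\le\lambda'r$ and all outcomes. For every $|Q|\le ar$, we therefore have
$$(1-\widetilde L_Q)_+\le\mathbf 1\{|Q|>\lambda'r\}+|\Lambda_Q-1|+o(1).\tag{18}$$

Condition on $W$, the pools, and all labels of the other region. The policy becomes an adaptive procedure in region $j$, so Lemma 2 applies to $Q_j$. Exceptional pools contribute $o(1)$, because the left side of (18) is at most one. Proposition 1 bounds the risk below by
$$\frac14-g\,\mathbb E_0\sum_jp_j\mathbf 1\{|Q_j|>\lambda'r\}-o(1).$$

If $\lambda<c$, choose $\lambda'>\lambda$, and the expectation is zero. If $c<\lambda<2c$, choose $\lambda'>\lambda/2$. At most one count then exceeds $\lambda'r$, so the expectation is at most $\alpha$. If $\lambda>2c$, use (16). Fixed designs attain each of these bounds. $\square$

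*Proof of Theorem 2(b).* Choose $0<\epsilon<1$ with $(1-\epsilon)\liminf\gamma_r>(1+\epsilon)\gamma_\star$. Let $h$ be the largest even integer at most $(1-\epsilon)(\log r)/\gamma_\star$, and put
$$s=\lceil r^{1-\epsilon/2}\rceil,\qquad n_0=\lceil2^{(1+\epsilon)r/h}\rceil.$$
Then
$$\log(shn_0)=(1+o(1))\,\frac{1+\epsilon}{1-\epsilon}\,\frac{\gamma_\star r}{\log r},$$
so $shn_0=2^{o(r)}$ and $shn_0+b\le q$. Divide the first $shn_0$ points of pool one into $s$ groups, each consisting of $h$ lists of size $n_0$. Up to an error $o(1)$, we may treat these points as independent and uniform.

Within a group, consider the $n_0^h$ ways of choosing one point from each list. Their sums are uniform and pairwise independent. By Chebyshev's inequality, no sum is zero with probability at most $2^d/n_0^h\le2^{-\epsilon r}$. Since $h$ is even, a zero sum is a dependency. With probability $1-o(1)$, we thus obtain $s$ disjoint dependencies of weight $h$.

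Query their $t=sh=o(r)$ labels, or any $t$ of the grouped points if the search fails. The $s$ parity signs are independent, with mean $\delta^h$ if region one is affine and mean zero otherwise. Comparing their average with $\delta^h/2$ has error at most
$$\frac4{s\delta^{2h}}\le4r^{-\epsilon/2}.$$
Apply Lemma 3(b) with the last $b-t$ points of each pool. Since $\lambda>c$, we have $\psi_r(b-t)\to1$. The lower bound is (16). $\square$

### E.4 Verification and the Critical Budget

*Proof of Corollary 1.* A tester's total variation equals $\mathbb E_0(1-L_Q)_+$, which is at most $\mathbb E_0(1-\widetilde L_Q)_+$. Under the hypothesis of Theorem 1, (17) bounds this by $\psi_r(n)+o(1)$. If $\limsup\gamma_r<\gamma_\star$ and $\lambda<c$, then (18) with $\lambda<\lambda'<c$ and Lemma 2 bound it by $o(1)$.

Conversely, query $n$ generic points and accept when $\mathcal L$ is nonempty. By (1) and (15), this test has advantage at least $\psi_r(n)-o(1)$. The last assertion follows from the test in the proof of Theorem 2(b). $\square$

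*Proof of Proposition 2.* Put $b=\lfloor2cr\rfloor$, $h=\lfloor\min(r^{2/3},\frac13\log q)\rfloor$, and $t=\lfloor c(r-h/2)\rfloor$. Then $h/\sqrt r\to\infty$ and $2^{2h}+b\le q$.

Up to an error $o(1)$, treat the first $2^{2h}$ points of pool one as independent and uniform. The number whose first $h$ bits vanish is binomial with mean $2^h$, so it is at least $t$ with probability $1-o(1)$. Query the first $t$ such points. They are independent and uniform in a subcube with parameter dimension $r'=r-h$.

Since $tC-r'-\log r=(1/2+o(1))h$, Chebyshev's inequality gives $\mathbb P(S_t>r'+\log r)\to1$. By (15), testing whether $\mathcal L$ is nonempty identifies the affine region with probability $1-o(1)$.

The remaining budget satisfies $b-t\ge cr+ch/2-1$, so $\psi_r(b-t)\to1$. Lemma 3(b), applied to the last $b-t$ points of each pool, and (16) complete the proof. $\square$
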